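# A Note on the Minimax Regret of Capacitated MNL-Bandits for Every Revenue Vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Wang proved an $\Omega(\sqrt{NT})$ regret lower bound for the capacitated multinomial logit (MNL) bandit, using $N$ items of equal revenue. Since revenues are known to the retailer, we ask for the best lower bound that holds for a given revenue vector. We determine it up to an absolute constant factor, for every revenue vector, capacity and horizon, and give a matching policy. In particular, regret is $O(\sqrt T)$ uniformly in the number of items exactly when the $m$-th largest revenue is $O(m^{-1/2})$.

**Keywords:** dynamic assortment selection, multinomial logit choice model, minimax regret, heterogeneous revenues

## 1. Introduction

A retailer has $N$ items. Item $i$ has a known revenue $r_i$ and an unknown preference weight $v_i>0$. In each of $T$ periods the retailer offers an assortment $S_t\subseteq[N]$ with $|S_t|\le K$. Write $V(S)=\sum_{i\in S}v_i$. The customer buys $i_t=i\in S_t$ with probability $v_i/(1+V(S_t))$, and otherwise buys nothing ($i_t=0$, $r_0=0$). Put
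$$
R_v(S)=\frac{\sum_{i\in S}r_iv_i}{1+V(S)},\qquad \theta=\max_{|S|\le K}R_v(S).
$$
We study the minimax regret at a *fixed* revenue vector,
$$
\mathrm{Reg}(r,T,K)=\inf_\pi\sup_v\ \mathbb E\sum_{t=1}^T\big(\theta-R_v(S_t)\big).
$$
Policies may randomize and know $r$, $T$ and $K$. After sorting and scaling, $1=r_1\ge\dots\ge r_N>0$. We set $r_m=0$ for $m>N$.

Agrawal et al. [1] obtained regret $\widetilde O(\sqrt{NT})$ when all $v_i\le1$; see [12] for larger weights. Chen and Wang [4] proved a lower bound of order $\min\{T,\sqrt{NT}\}$ for $K\le N/4$ and $r\equiv1$. For $K=N$, the worst case over $r$ is $\Theta(\sqrt T)$ [5]. These results do not say how hard a particular list of revenues is.

We answer this question completely. Let $\psi(x)=\min\{x,\sqrt x\}$ and define, with maxima over positive integers,
$$
\begin{aligned}
L_1&=\max_m\ \psi\big(Tr_m(1-r_m)\big),\\
L_2&=\max_{jk\le K}\ \sum_{b=1}^{j}\min\left\{\frac{Tr_{K+j}}{K},\ \sqrt{\frac{T\,r_{K+j}\,r_{bk}\log(ek)}{K}}\right\},\\
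L_3&=\max_{m\ge2K}\ r_m\min\{T,\sqrt{mT}\}.
\end{aligned}
$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $N$, $K$, $T$ and $r$,*
$$
c\,(L_1+L_2+L_3)\le \mathrm{Reg}(r,T,K)\le C\,(L_1+L_2+L_3).
$$

The term $L_1$ is the cost of deciding whether an item is worth offering at all. The term $L_2$ is the cost of deciding which $j$ items to omit when $K+j$ are worth offering. The term $L_3$ is the cost of finding good items among many candidates.

Below, $\lesssim$ and $\asymp$ hide absolute constants only.

**Corollary 1.**

*(a) If $T\ge N$, $\delta\in(0,1]$ and $\rho=r_{K+\lceil\delta N\rceil}$, then*
$$
\delta\rho\sqrt{NT}\lesssim\mathrm{Reg}\lesssim\sqrt T+\sqrt{(\delta+\rho)NT}.
$$

*(b) Always $\mathrm{Reg}\lesssim\sqrt T\max_m\sqrt m\,r_m$. For fixed $K$ and the first $N$ terms of a fixed nonincreasing sequence, $\sup_{N,T}\mathrm{Reg}/\sqrt T$ is finite if and only if $r_m=O(m^{-1/2})$.*

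*(c) If $r_i=i^{-a}$ with $0\le a\le1/2$ and $\min\{N,T\}\ge2K$, then $\mathrm{Reg}\asymp\sqrt T\min\{N,T\}^{1/2-a}$.*

*(d) If $K$ items have revenue $1$ and the other $K$ have revenue $\rho$, then $\mathrm{Reg}\asymp\min\{\rho T,\sqrt{\rho KT}\}$.*

**Remark 1.** Part (a) marks the limit of the bound in [4]. As $N\to\infty$ with $T\ge N$, the rate $\sqrt{NT}$ holds exactly when a constant fraction of the items lie outside the top $K$ and have revenue comparable to $r_1$. In part (d), either group alone has zero regret. Together they have a regret governed, for large $T$, by the geometric mean of the two revenues.

**Remark 2.** The terms $L_2,L_3$ increase with $r$, and $L_1\le\sqrt T/2$. Hence no choice of revenues improves the bound of [4] by more than a constant factor. Our instances for $L_2$ and $L_3$ have $v_i\le1$, but those for $L_1$ do not. Under the restriction $v_i\le1$, we therefore determine the regret only up to an additive $O(L_1)$.

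We know of no earlier characterization of this kind. The bounds in [14] depend on gaps determined by the unknown weights. The contextual bounds in [10] distinguish equal revenues from worst-case revenues. The revenue-dependent criterion in [2] concerns one final decision made after experiments with few assortments.

Our proof uses several known ideas. Section 3.4 adapts the neighboring-set argument of [4], and the epochs in Section 4.2 come from [1]. Our index is in the spirit of MOSS [3] and its unbalanced version [9], and is built from linear boundaries as in [6]. Searching over revenue levels goes back to [5], and our search resembles the pricing scheme of [8].

## 2. Roadmap of the proof

For a *level* $\mu>0$, define the margin $a_i=r_i-\mu$ and the *score* $g_i=a_iv_i$. Write $g(S)=\sum_{i\in S}g_i$. Both halves of the proof use the standard identity [11]
$$
\mu-R_v(S)=\frac{\mu-g(S)}{1+V(S)}.\tag{1}
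$$
Thus $\theta-\mu$ has the same sign as $\max_{|S|\le K}g(S)-\mu$.

At level $\theta$, an item on the border of the optimal assortment has score at most $\theta/K$. One observation of such a score has variance $O(r_i\theta/K)$. Cheap items therefore determine which levels are contested, while expensive items supply the noise. Section 3 turns this into three lower bounds.

For the upper bound, we first design a policy that nearly earns a *given* level $\mu$ whenever $\mu\le\theta$ (Lemma 3). It caps its indices and breaks ties at random, which avoids extra logarithmic factors. We then search for the right level (Lemma 4). A short preliminary phase chooses the search interval, so that the search adds only a constant factor.

We write $L=L_1+L_2+L_3$, and $L(n)$ for the same quantity at horizon $n$. By inspection,
$$
L(n)\le\sqrt{n/T}\,L\quad(n\le T),\qquad L(4T)\le4L.\tag{2}
$$

## 3. Proof of the lower bound

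Fix a policy. Let $P_v$ be the law of the history, and let $N_i$ count the periods in which item $i$ is offered. Since the horizon is finite, continuity allows zero weights and one infinite weight.

### 3.1. KL-divergence between neighboring instances

**Lemma 1.** *If finite weight vectors $v,v'$ differ only in coordinate $i$, and $v_i'>0$, then*
$$
\mathrm{KL}(P_v\|P_{v'})\le\mathbb E_v[N_i]\,(v_i-v_i')^2/v_i'.
$$

*Proof.* Only periods with $i\in S_t$ contribute. With $V=V(S_t)$, such a period contributes
$$
\frac{v_i}{1+V}\log\frac{v_i}{v_i'}+\log\Big(1+\frac{v_i'-v_i}{1+V}\Big)\le\frac{(v_i-v_i')^2}{v_i'(1+V)},
$$
because $\log x\le x-1$. Apply the chain rule. ∎

In Sections 3.3 and 3.4 we choose $m\le N$, give zero weight to the items after $m$, and put $\mu=r_m/2$ and $\lambda=\mu/K$. Then $a_i\ge r_i/2\ge\mu$ for $i\le m$. We specify an instance by its scores. If the $K$ largest scores sum to $\mu$, then $\theta=\mu$ and $V(S)\le g(S)/\mu\le1$ for all feasible $S$. By (1),
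$$
\theta-R_v(S)\ge\tfrac12\big(\mu-g(S)\big).\tag{3}
$$

### 3.2. The two-point argument

Fix $m$ with $s=r_m(1-r_m)>0$, and let $\Delta=\psi(Ts)/(4T)\le s/4$. Give item $m$ infinite weight. Choose $v_1$ so that $v_1/(1+v_1)=p_\pm:=r_m\pm\Delta$, and set the other weights to zero.

Let $A_t$ be the event $S_t\cap\{1,m\}=\{1\}$. Period $t$ costs at least $\Delta$ on $A_t$ under $p_-$, and at least $\Delta$ off $A_t$ under $p_+$. The two instances give different outcome distributions only on $A_t$. Their KL-divergence is thus at most
$$
\frac{4T\Delta^2}{p_+(1-p_+)}\le\frac{16T\Delta^2}{3s}\le\frac13 .
$$
By Pinsker's inequality, their total variation distance is below $1/2$. The two regrets therefore sum to at least $T\Delta/2$, and $\mathrm{Reg}\ge L_1/16$.

### 3.3. Fano's inequality

Let $m=K+j\le N$, $k\ge2$ and $jk\le m$. For $b\le j$ define
$$
I_b=\{(b-1)k+1,\dots,bk\},\qquad \Delta_b=\tfrac18\min\big\{\lambda,\sqrt{\lambda r_{bk}\log k/T}\big\}.
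$$
Define $\lambda'$ by $K\lambda'+(k-1)\sum_b\Delta_b=\mu$. Since $j(k-1)\le K$, we have $\lambda'\ge7\lambda/8$.

Draw $\omega_b\in I_b$ uniformly and independently. Give $\omega_b$ the score $\lambda'-\Delta_b$, and give the other items of $I_b$ the score $\lambda'+\Delta_b$. The remaining items of $[m]$ get the score $\lambda'$. The $K$ largest scores sum to $\mu$. Comparing each score with $\lambda'$ shows that every feasible $S$ satisfies
$$
\mu-g(S)\ge\sum_b\Delta_b\,\mathbb I\big[I_b\setminus S\ne\{\omega_b\}\big].\tag{4}
$$

Fix $b$ and condition on the draws in the other blocks. Take as reference the instance in which all of $I_b$ has score $\lambda'+\Delta_b$. By Lemma 1, the divergence from each of the $k$ possible instances to the reference is at most
$$
\frac{4T\Delta_b^2}{(r_{bk}/2)\lambda'}\le\frac{\log k}{7}.
$$
Suppose a guess of $\omega_b$ is correct with probability $x$. By data processing, the binary divergence satisfies $\mathrm{kl}(x,1/k)\le(\log k)/7$. However, $\mathrm{kl}(3/4,1/2)>0.13$, and $\mathrm{kl}(3/4,1/k)\ge\frac34\log k-0.57$ for $k\ge3$. Both exceed $(\log k)/7$, so $x\le3/4$.

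Each indicator in (4) therefore has mean at least $1/4$ in every period. By (3),
$$
\mathrm{Reg}\ge\frac T8\sum_{b\le j}\Delta_b.\tag{5}
$$
This covers all terms of $L_2$ with $k\ge2$.

For $k=1$ and $j\le K$, put $\varphi(x)=\min\{Tr_{K+j}/K,\sqrt{Tr_{K+j}x/K}\}$. Since $2j\le m$, we may use (5) with blocks of size two:
$$
\mathrm{Reg}\gtrsim\sum_{b\le j}\varphi(r_{2b})\ge\frac12\sum_{b=2}^{j+1}\varphi(r_b).
$$
Only $\varphi(r_1)$ is missing. It is at most $2\varphi(r_2)$ if $r_2\ge1/2$, and at most $\psi(Tr_2)\le2L_1$ otherwise. Hence $\mathrm{Reg}\gtrsim L_2$.

### 3.4. The counting argument

Taking $j=K$ and $k=1$ gives $L_2\ge r_{2K}\min\{T,\sqrt{KT}\}$. This covers the terms of $L_3$ with $m<4K$.

Let $4K\le m\le N$ and $\epsilon=\frac13\min\{1,\sqrt{m/T}\}$. For $A\subseteq[m]$, assign the score $\lambda$ on $A$ and $(1-\epsilon)\lambda$ on $[m]\setminus A$. When $|A|=K$, (3) bounds the regret from below by
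$$
\frac{\epsilon\lambda}2\sum_{i\in A}\big(T-\mathbb E_A[N_i]\big).\tag{6}
$$

Fix $A'$ of size $K-1$. The average of $\mathbb E_{A'}[N_i]$ over $i\in[m]\setminus A'$ is at most $4TK/(3m)\le T/3$. Lemma 1 gives $\mathrm{KL}(P_{A'}\|P_{A'\cup\{i\}})\le\mathbb E_{A'}[N_i]\epsilon^2/K$. By the inequalities of Pinsker and Jensen, the average of $\mathbb E_{A'\cup\{i\}}[N_i]$ is at most
$$
T/3+T\sqrt{2\epsilon^2T/(3m)}\le2T/3 .
$$
Averaging over pairs $(A',i\notin A')$ is the same as averaging over pairs $(A,i\in A)$. So the average of (6) is at least $\epsilon\mu T/6=r_m\min\{T,\sqrt{mT}\}/36$. This proves the lower bound in Theorem 1.

## 4. Proof of the upper bound

### 4.1. A capped index

We use Spitzer's identity [13] and Kingman's bound [7]. For a random walk $W_s$ started at zero, with i.i.d. increments of mean $-\Delta<0$ and variance at most $\gamma$, they give
$$
\sum_{s\ge1}\frac{\mathbb E(W_s)_+}{s}=\mathbb E\sup_{s\ge0}W_s\le\frac{\gamma}{2\Delta}.\tag{7}
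$$

Let $X_1,X_2,\dots$ be i.i.d. geometric variables on $\{0,1,\dots\}$ with mean $v$ and running averages $\bar X_s$. Take $a\ge0$, $0<\Delta\le\lambda\le Q$, $k\ge1$ and $\gamma\ge2\lambda(a+2Q)$. Put $g=av$ and $B=2\gamma\log(ek)/\Delta$. Define $U_0=2\lambda$ and
$$
U_s=\min\Big\{2\lambda,\ a\bar X_s+\min_{q\in\{1,2,\dots\}}\Big(q^2\Delta+\frac B{qs}\Big)\Big\}.\tag{8}
$$

**Lemma 2.** *For $0\le h\le\min\{g,Q\}$, let $\xi=\sup_s(h-U_s)_+\mathbb I[U_s<2\lambda]$. Then*
$$
\mathbb E\xi\le\Delta/k^2,\qquad \mathbb E\sum_{s\ge0}(U_s-g-3\Delta)_+\le17B.
$$

*Proof.* Let $0<u<h$ with $u\le2\lambda$, and put $z=(h-u)/(u(a+h))\ge(h-u)/\gamma$. Since $1-e^{-x}\ge x/(1+x)$,
$$
\mathbb Ee^{-zaX_1}=\frac1{1+v(1-e^{-za})}\le\frac{1+za}{1+za+zh}=1-zu\le e^{-zu}.
$$
So $\exp(zs(u-a\bar X_s))$ is a supermartingale. Its maximal inequality gives, for $B'>0$,
$$
\Pr[\exists s:\ a\bar X_s+B'/s\le u]\le e^{-B'(h-u)/\gamma}.
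$$
If $\xi>y>0$, this event occurs for some $q$, with $B'=B/q$ and $u=\min\{2\lambda,h-y-q^2\Delta\}>0$. Summing over $q$ and integrating over $y$,
$$
\mathbb E\xi\le\sum_{q\ge1}\frac{q\Delta}{2\log(ek)}(ek)^{-2q}\le\frac\Delta{k^2}.
$$

The second sum vanishes if $g\ge2\lambda$. Otherwise $\mathrm{Var}(aX_1)=g(a+g)\le\gamma$, and (7) gives $\sum_{s\ge1}\mathbb E(a\bar X_s-g-\Delta)_+\le B$.

Let $s^*=B/\Delta$. For $s\ge s^*$, the inner minimum in (8) is at most $2\Delta$. For $s<s^*$, choosing $q=\lceil(s^*/s)^{1/3}\rceil$ bounds it by $5\Delta(s^*/s)^{2/3}$, and these bounds sum to at most $15B$. The term $s=0$ is at most $2\lambda\le B$. ∎

### 4.2. Earning a given level

Fix $\mu\in(0,1]$ and let $[m]$ be the set of items with $r_i\ge\mu$. From now on,
$$
Q=18\mu,\qquad\lambda=Q/K,\qquad g^*=\max_{|S|\le K}g(S),\qquad f(S)=\big(\min\{Q,g^*\}-g(S)\big)_+ .
$$

**Lemma 3.** *There is an absolute constant $C_1\ge1$ with the following property. For every $\mu$ and $n$, some policy $\pi(\mu,n)$ offers only subsets of $[m]$ and satisfies, for all $v$,*
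$$
\mathbb E\sum_{t=1}^n\frac{f(S_t)}{1+V(S_t)}\le C_1L(n).
$$

*Proof.* If $m\le K$, offer $[m]$. Otherwise put $j=\min\{m-K,K\}$ and $\Lambda=L(n)>0$, and note that $r_{K+j}\ge\mu$.

Let $S^*\subseteq[m]$ consist of $K$ items with the largest scores. If some item outside $S^*$ has score above $\lambda$, set $h_i=\lambda$ on $S^*$. Otherwise set $h_i=g_i\min\{1,Q/g^*\}$ on $S^*$. In both cases $0\le h_i\le g_i$ and $\sum_{i\in S^*}h_i=\min\{Q,g^*\}$.

If $\Lambda\ge nj\mu/K$, offer uniformly random $K$-subsets of $[m]$. Then $\mathbb Ef(S_t)\le Q(m-K)/m\le j\lambda$, which suffices. So assume
$$
\Lambda<nj\mu/K.\tag{9}
$$

*The policy.* For $i\le m$, set $\gamma_i=72\lambda r_i\ge2\lambda(a_i+2Q)$ and
$$
(\Delta_i,k_i)=\begin{cases}\big(\min\{\lambda,\sqrt{\lambda r_i/n}\},\ 1\big),&i\le j,\\[2pt]
\big(\Lambda/(nj),\ \lfloor\min\{i,K\}/j\rfloor\big),&i>j.\end{cases}
$$
By (9), $\Delta_i\le\lambda$. Let $B_i=2\gamma_i\log(ek_i)/\Delta_i$.

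An *epoch* repeats one assortment until a customer buys nothing. Given the past, the sales of an offered item $i$ in an epoch are geometric with mean $v_i$, whatever else is offered [1]. Its successive sales counts thus form an initial segment of an i.i.d. sequence. Let $U_i$ be the index (8) computed from these counts. In each epoch, offer the $K$ items with the largest indices, breaking ties uniformly at random.

*The parameters.* The term $(j,1)$ of $L_2$ gives
$$
n\sum_{i\le j}\Delta_i\le18\Lambda.\tag{10}
$$
We also claim that
$$
\sum_{i\in[m]\setminus S^*}\min\{n\lambda,B_i\}\lesssim\Lambda.\tag{11}
$$
For $i\le j$, the summand is at most $144n\Delta_i$, so (10) applies.

For $i>j$, we have $jk_i\le\min\{i,K\}$. The term $(j,k_i)$ of $L_2$, together with (9), gives $j\sqrt{n\mu r_i\log(ek_i)/K}\le\Lambda$. Hence $B_i\lesssim\Lambda/j$. At most $j$ indices in (11) lie in $(j,2K]$, so they contribute $O(\Lambda)$.

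Indices above $2K$ occur only if $j=K$, in which case $k_i=1$. The definition of $L_3$ and (9) then give $r_i\sqrt{in}\le\Lambda$ for $2K\le i\le m$. Therefore
$$
\sum_{2K<i\le m}B_i\lesssim\frac{n\mu}\Lambda\sum_{i\le m}\frac{\Lambda}{\sqrt{in}}\le2r_m\sqrt{mn}\le2\Lambda,
$$
which proves (11).

*One epoch.* Let $S$ be the offered set, and put $Z=\sum_{i\in S\setminus S^*}(U_i-g_i)_+$. Let $\xi_i$ be as in Lemma 2, with $h=h_i$. Since $S$ maximizes the sum of the indices,
$$
f(S)\le\sum_{i\in S^*\setminus S}(h_i-U_i)_++Z\le\sum_{i\in S^*}\xi_i+\sum_{\substack{i\in S^*\setminus S\\U_i=2\lambda}}(h_i-2\lambda)_++Z.\tag{12}
$$

The middle sum vanishes unless all scores outside $S^*$ are at most $\lambda$ and the number of indices at the cap is $K+x$ with $x\ge1$. In that case, its mean over the tie-breaking is at most $Qx/(K+x)$. At least $x$ capped items lie outside $S^*$. Each is offered with probability $K/(K+x)$ and then adds at least $\lambda$ to $Z$. The mean of the middle sum is therefore at most that of $Z$.

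*Summing.* The expectation in the lemma equals $\mathbb E\sum_{t\le n}f(S_t)\mathbb I[i_t=0]$. It is thus at most the expected sum of $f$ over $n$ complete epochs.

Since $k_i$ is nondecreasing, $\sum_{i\in S^*}k_i^{-2}\le\sum_{i\le K}k_i^{-2}\le3j$. Lemma 2 and (10) give $n\sum_{i\in S^*}\mathbb E\xi_i\le21\Lambda$. Since $|S\setminus S^*|\le j$, they also bound the expected sum of $Z$ by
$$
3(18\Lambda+\Lambda)+\sum_{i\in[m]\setminus S^*}\min\{2n\lambda,17B_i\}.
$$
The lemma follows from (11) and (12). ∎

### 4.3. Searching for the level

By (2), we may assume that $T$ is a power of $4$. Write $\langle x\rangle=\min\{x,1-x\}$. Let $[M]$ be the set of items with $r_i\ge1/2$, and put
$$
\eta=\max_i\langle r_i\rangle,\qquad d=2\eta+(M-K)_+/M.
$$
Revenues are at least $1-\eta$ on $[M]$ and at most $\eta$ elsewhere.

The *default policy* offers a fresh uniformly random subset of $[M]$ of size $\min\{K,M\}$ in each period. Let $p$ be its expected revenue per period, and let $x=V([M])/(1+V([M]))$. Then $\theta\le x+\eta$ and $p\ge(1-\eta)\min\{1,K/M\}x$. Hence
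$$
0\le\theta-p\le d.\tag{13}
$$

We have $\psi(2T\eta)\le4L_1$. If $M>K$ and $j=\min\{M-K,K\}$, then also $\psi(T(M-K)/M)\le j\psi(T/K)\le2L_2$. As $\psi$ is subadditive, $\psi(Td)\le4L$. So the default policy proves the theorem when $Td\le1$, and we may assume
$$
1<\sqrt{Td}\le4L.\tag{14}
$$

Given an interval $[\alpha,\beta]\subseteq[0,1]$, define
$$
\sigma^2=\beta(1-\alpha),\qquad G=8\sigma\sqrt T+4C_1L\ge1,
$$
$$
n_\ell=4^{-\ell}T,\qquad H_\ell=2^{-\ell}G,\qquad\epsilon_\ell=H_\ell/n_\ell,\qquad J_\ell=2\ell+1 .
$$
Let $\ell_0$ be the largest integer with $2^{\ell_0}\le\min\{G,\sqrt T\}$. The search has stages $\ell=\ell_0,\ell_0-1,\dots,0$, each consisting of *trials*. A trial at level $\mu$ in stage $\ell$ runs as follows.

- If $\mu>\alpha$, run a fresh copy of $\pi(\mu,n_\ell)$. Stop and declare failure as soon as the running sum of $\mu-r_{i_t}$ exceeds $H_\ell$. If this does not happen in $n_\ell$ periods, declare success.
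- If $\mu\le\alpha$, run the default policy for $n_\ell$ periods and declare success.

Stage $\ell$ starts at level $\mu_\ell$, where $\mu_{\ell_0}=\beta$. Each failure lowers the level by $\epsilon_\ell/J_\ell$. The stage ends with its first success, at a level $\nu_\ell$, and we set $\mu_{\ell-1}=\min\{\beta,\nu_\ell+\epsilon_\ell\}$.

The last trial alone lasts $T$ periods. Since $\theta-R_v(S_t)\ge0$, it suffices to bound the regret of the whole search, continued past the horizon.

**Lemma 4.** *Let $\bar\theta$ be the point of $[\alpha,\beta]$ nearest to $\theta$. Then*
$$
\mathbb E\sum_{\text{trials}}\big(H_\ell+n_\ell|\mu-\bar\theta|\big)\lesssim G.
$$

*Proof.* We first show that, given the past,
$$
\Pr[\text{failure}]\le\tfrac14\ \text{ if }\mu\le\bar\theta,\qquad
\Pr[\text{success}]\le e^{2-(\mu-\bar\theta)/\epsilon_\ell}\ \text{ if }\mu>\bar\theta.\tag{15}
$$

For the first bound we may assume $\alpha<\mu\le\theta$, so that $g^*\ge\mu$. Write $Y=r_{i_t}$ and $R=R_v(S_t)$. Put $Y'=Y\mu/R$ if $R\ge\mu$, and $Y'=1-(1-Y)(1-\mu)/(1-R)$ otherwise. Then $Y'\in[0,1]$ has conditional mean $\mu$ and conditional variance at most $\sigma^2$. Also $(Y'-Y)_+$ has conditional mean $(\mu-R)_+$, and
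$$
\mu-Y\le(\mu-Y')+(Y'-Y)_+ .
$$
By Doob's inequality, (1), (2) and Lemma 3, the running sum has expected maximum at most $2\sigma\sqrt{n_\ell}+C_12^{-\ell}L=H_\ell/4$. Markov's inequality gives the bound.

For the second bound, note that $\theta\le\bar\theta$. For $0\le z\le1$, the conditional mean of $e^{zY}$ is therefore at most
$$
1+\bar\theta(e^z-1)\le\exp(z\bar\theta+z^2\sigma^2).
$$
Success requires total revenue at least $n_\ell\mu-H_\ell$. Apply Chernoff's bound with $z=1/H_\ell$, using $n_\ell\sigma^2\le H_\ell^2$. This proves (15).

Let $F_\ell$ count the failures of stage $\ell$ at levels at most $\bar\theta$. Then $\Pr[F_\ell\ge x]\le4^{-x}$ for integers $x\ge0$, and
$$
\begin{aligned}
(\bar\theta-\nu_\ell)_+&\le(\bar\theta-\mu_\ell)_++\epsilon_\ell(F_\ell+1)/J_\ell,\\
(\bar\theta-\mu_{\ell-1})_+&\le(\bar\theta-\mu_\ell)_++\epsilon_\ell(F_\ell-2\ell)_+ .
\end{aligned}
$$
The $L^2$ norm of $(F_\ell-2\ell)_+$ is at most $4^{-\ell}$, and $\epsilon_\ell=2^\ell\epsilon_0$. Hence $\|(\bar\theta-\mu_\ell)_+\|_2\le2\epsilon_0$ and $\|(\bar\theta-\nu_\ell)_+\|_2\lesssim\epsilon_\ell$.

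Summing the second bound in (15) over the grid of stage $\ell$ gives $\mathbb E(\nu_\ell-\bar\theta)_+^2\lesssim J_\ell\epsilon_\ell^2$. This controls the start of the next stage. For the first stage, $\beta-\bar\theta\le\sigma^2\le2\epsilon_{\ell_0}$. Consequently
$$
D_\ell:=(\mu_\ell-\bar\theta)_++(\bar\theta-\nu_\ell)_+\quad\text{satisfies}\quad\mathbb ED_\ell^2\lesssim J_\ell\epsilon_\ell^2 .
$$
Stage $\ell$ has at most $1+J_\ell D_\ell/\epsilon_\ell$ trials, all at levels within $D_\ell$ of $\bar\theta$. It contributes at most
$$
J_\ell H_\ell\,\mathbb E(1+D_\ell/\epsilon_\ell)^2\lesssim J_\ell^22^{-\ell}G .
$$
Summing over $\ell$ proves the lemma. ∎

### 4.4. Putting everything together

Run the default policy for $T_0=\lceil\sqrt{T/d}\rceil$ periods. By (13) and (14), this costs $O(L)$. Let $\hat p$ be the average revenue observed. Then run the search with
$$
w=\max\{\langle\hat p\rangle,8d\},\qquad[\alpha,\beta]=[\hat p-w/2,\hat p+w/2]\cap[0,1].
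$$
Here $\sigma^2\le3w/2$, so $G\lesssim L+\sqrt{Tw}$.

By optional stopping, a trial with $\mu>\alpha$ has expected regret at most $2H_\ell+n_\ell(\theta-\mu)_+$. A trial with $\mu\le\alpha$ has expected regret at most $n_\ell\min\{d,\theta\}$. We condition on $\hat p$ and put $\zeta=|\hat p-p|$.

*Case 1: $\zeta>w/4$.* Since $n_\ell\le H_\ell T/G$, Lemma 4 bounds the regret of the search by a constant times
$$
G+T(\theta-\beta)_++Td\lesssim L+T\zeta .
$$
Here we used $Tw\ge1$, $8d\le w<4\zeta$ and (13). In this case $\langle p\rangle\le w+\zeta<5\zeta$. Since $\mathbb E\zeta^2\le\langle p\rangle/T_0$,
$$
T\,\mathbb E\big[\zeta\,\mathbb I[5\zeta>\langle p\rangle]\big]\le5T/T_0\le20L .
$$
So this case contributes $O(L)$ to the expected regret.

In the remaining cases $\zeta\le w/4$. Then (13) gives $\alpha\le(\theta-d)_+$ and $\theta\le\beta$, so $\bar\theta=\theta$.

*Case 2: $\zeta\le w/4$ and $w=8d$.* A trial with $\mu\le\alpha$ costs at most $n_\ell(\theta-\mu)$. By Lemma 4 and (14), the regret is $O(G)=O(L)$.

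*Case 3: $\zeta\le w/4$ and $w=\langle\hat p\rangle>8d$.* Now $G$ may be much larger than $L$. We show that an error in the level is correspondingly cheap.

Put $y=1-\hat p\ge w>16\eta$. We have $\alpha>\eta$ and $\beta\le3\alpha$. For every $x\in[\alpha,\beta]$, the items with $r_i\ge x$ are exactly those in $[M]$, and they satisfy $y/4\le r_i-x\le3y/2$.

Fix a trial with $\mu>\alpha$. Let $\kappa_-$ and $\kappa_+$ be the smallest and largest values of $(r_i-\theta)/(r_i-\mu)$ over $[M]$. Then
$$
\tfrac16\le\kappa_-\le\kappa_+\le6,\qquad\kappa_+-\kappa_-\le16\eta|\mu-\theta|/y^2 .
$$
Identity (1) at level $\theta$ gives $\kappa_-g^*\le\theta\le\kappa_+g^*$. Thus $g^*\le6\theta\le18\mu=Q$, and $f(S)=g^*-g(S)$. For feasible $S\subseteq[M]$, the same identity gives
$$
\theta-R_v(S)\le\frac{\kappa_+f(S)+(\kappa_+-\kappa_-)g(S)}{1+V(S)}\le\frac{6f(S)}{1+V(S)}+\frac{12d}w|\mu-\theta| ,
$$
where we used $g(S)\le\frac32yV(S)$. By Lemma 3, the trial costs at most
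$$
6C_1\frac LG H_\ell+\frac{12d}{w}\,n_\ell|\mu-\theta| .
$$
A trial with $\mu\le\alpha$ obeys this bound too, because then $\theta-\mu\ge w/4$. Lemma 4 now bounds the regret by a constant times
$$
L+Gd/w\lesssim L+\sqrt{Td}\lesssim L .
$$
This completes the proof of Theorem 1. ∎

## 5. Proof of Corollary 1

(a) Let $j=\lceil\delta N\rceil$. For the lower bound, use the term $(j,1)$ of $L_2$ if $j\le K$, and the term $m=K+j$ of $L_3$ otherwise. For the upper bound, $\log(ek)\le k$ gives
$$
L_2+L_3\lesssim\max_{x\ge1}\sqrt{Txr_{K+x}}\le\sqrt{(\delta+\rho)NT}.
$$

(b), (c) Let $W=\max_{m\le2K}\sqrt m\,r_m\ge1$. The term $(j,k)$ of $L_2$ is at most
$$
W\sqrt{T\log(ek)}\,K^{-3/4}\sum_{b\le j}(bk)^{-1/4}\le\tfrac43W\sqrt T .
$$
Hence $L_3\le L\lesssim W\sqrt T+L_3$, which gives the upper bound in (b). The converse follows from $L_3$ with $N=T=m$. In (c), $L_3$ is attained at $m=\min\{N,T\}$ and is at least $W\sqrt T$.

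(d) The stated rate is the term $(K,1)$ of $L_2$. Every other term of $L_1$, $L_2$ and $L_3$ is at most a constant times it. ∎
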